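\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{On optimal cumulant conditions for strict sub-Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cumulants of a strictly sub-Gaussian random variable satisfy $\kappa_3=0$ and $\kappa_4\le0$. Arbel, Marchal and Nguyen left open whether simple necessary conditions hold for the next cumulants. We prove that, when the variance is one, $\kappa_5^2\le10|\kappa_4|(2-|\kappa_4|)$. If moreover $\kappa_3=\dots=\kappa_{2n-1}=0$ for some $n\ge2$, then $\kappa_{2n+1}^2\le(4n+2)|\kappa_{2n}|(n!-|\kappa_{2n}|)$. Asymmetric distributions with $n+1$ atoms show that the constant $4n+2$ is optimal for every $n$. Under the same assumptions, we find the asymptotic shape of the region of attainable pairs $(\kappa_{2n},\kappa_{2n+1})$, near its two ends and as $n\to\infty$. We then establish two limits to conditions of this kind. The signs of any finite list $\kappa_3,\dots,\kappa_m$ are unconstrained after its first nonzero entry. The set of attainable lists can be described by finitely many polynomial inequalities for $m=4$, but for no $m\ge5$. The results are illustrated on three-point, Bernoulli and symmetric distributions.
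\end{abstract}

\section{Introduction}\label{sec:intro}

A random variable $X$ with mean $\mu$ is called sub-Gaussian, with \emph{proxy variance} $\sigma^2$, when
\begin{equation}\label{eq:def}
\E[\e^{\lambda(X-\mu)}]\le \e^{\sigma^2\lambda^2/2}\quad\text{for all }\lambda\in\R.
\end{equation}
The least such constant is written $\sigma_\opt^2$. It is never smaller than the variance $\Var[X]$, and $X$ is \emph{strictly} sub-Gaussian when the two agree. This notion goes back to \citet{BK80}. It appears as a hypothesis in the large deviations of Wigner matrices \citep{GH20} and in the central limit theorem for R\'enyi divergences \citep{BCG23}.

Write $\kappa_j$ for the cumulants of $X$. \citet[Proposition~3.2]{AMN20} show that strict sub-Gaussianity forces
\begin{equation}\label{eq:AMN}
\kappa_3=0\quad\text{and}\quad\kappa_4\le0.
\end{equation}
They give an asymmetric example, so the higher odd cumulants need not vanish, and they report that they could not find simple necessary conditions beyond~\eqref{eq:AMN}. The same two conditions are recorded by \citet{BCG23}. More is known in special classes. When the characteristic function has only real zeros, the odd cumulants of $X-\mu$ vanish and the even ones alternate in sign \citep{New75}. The optimal proxy variance has been characterized for the Bernoulli distribution \citep{KS98,BK13}, the beta distribution \citep{MA17}, and distributions on three equally spaced points \citep{AMA25}.

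This paper concerns the whole class. We ask (a) what the best condition on the next cumulant is, and (b) whether the list of conditions can be completed.

For question (a), the answer is an inequality that ties an odd cumulant to the even one before it.

\begin{theorem}\label{th:ellipse}
Let $X$ be strictly sub-Gaussian with variance one. Then
\begin{equation}\label{eq:k5}
\kappa_5^2\le10\,|\kappa_4|\,(2-|\kappa_4|).
\end{equation}
More generally, if $n\ge2$ and $\kappa_3=\dots=\kappa_{2n-1}=0$, then $-n!\le\kappa_{2n}\le0$ and
\begin{equation}\label{eq:ladder}
\kappa_{2n+1}^2\le(4n+2)\,|\kappa_{2n}|\,\bigl(n!-|\kappa_{2n}|\bigr).
\end{equation}
For every $n\ge2$, the constant $4n+2$ cannot be lowered, even for variables taking only $n+1$ values.
\end{theorem}

Taylor's formula would give $\kappa_{2n+1}^2\le C_n|\kappa_{2n}|$ with some constant $C_n$. Theorem~\ref{th:ellipse} identifies the best constant, and shows that the one dictated by small values of $\kappa_{2n}$ is valid over the whole range. The next result locates the set of attainable pairs inside the ellipse~\eqref{eq:ladder}.

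\begin{theorem}\label{th:region}
Fix $n\ge2$, and let $X$ range over the strictly sub-Gaussian variables with mean zero, variance one and $\kappa_3=\dots=\kappa_{2n-1}=0$. The pairs $(v,w)=(-\kappa_{2n}/n!,\ \kappa_{2n+1}/n!)$ fill exactly a region
\[
\{(v,w):\ 0\le v\le1,\ |w|\le W_n(v)\}.
\]
Each point is attained by a distribution with at most $n+1$ atoms. If $0<v<1$ and $|w|=W_n(v)$, no other distribution attains it. The function $W_n$ satisfies
\begin{itemize}
\item[(i)] $4n\,v(1-v)^2\le W_n(v)^2\le4n\,v(1-v)^2+4v(1-v)$ for all $v\in[0,1]$;
\item[(ii)] $W_n(v)\sim\sqrt{(4n+2)v}$ as $v\to0$;
\item[(iii)] $W_n(v)\sim(1-v)\sqrt{2\ln\frac1{1-v}}$ as $v\to1$.
\end{itemize}
\end{theorem}

The two bounds in (i) differ by at most one, whatever $n$ is. Hence $W_n(v)/\sqrt n$ converges uniformly to $2(1-v)\sqrt v$. It also follows that the largest value of $|\kappa_{2n+1}|$ in this class lies between $n!\sqrt{16n/27}$ and $n!\sqrt{16n/27+1}$.

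As for question (b), let $\cC_m$ be the set of vectors $(\kappa_3,\dots,\kappa_m)$ of bounded, strictly sub-Gaussian variables with variance one. Recall that a set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by real polynomial inequalities.

\begin{theorem}\label{th:limits}
Let $m\ge4$.
\begin{itemize}
\item[(i)] Let $k=(k_3,\dots,k_m)\ne0$. If the first nonzero entry of $k$ has an even index and is negative, then $\delta k\in\cC_m$ for all small $\delta>0$. Otherwise $\delta k\notin\cC_m$ for all $\delta>0$.
\item[(ii)] We have $\cC_4=\{0\}\times[-2,0]$. For $m\ge5$, the set $\cC_m$ is not semialgebraic.
\end{itemize}
\end{theorem}

By (i), there is no further sign or vanishing condition on the cumulants that follow a nonzero $\kappa_4$. By (ii), every finite system of necessary polynomial conditions on the first five cumulants admits vectors that no strictly sub-Gaussian variable has.

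The proofs start from a reduction to distributions with few atoms. Reductions to two atoms were used for other sharp sub-Gaussian constants by \citet{LZ25} and \citet{Zha26}. Ours is classical Gauss quadrature, and the main work is to decide when the reduced distributions satisfy~\eqref{eq:def}. Section~\ref{sec:char} turns this into the sign of an integral. The three theorems are proved in Section~\ref{sec:optimal} and applied in Section~\ref{sec:appl}. Two technical lemmas are proved in Appendix~\ref{sec:app}.

\section{Characterizations of the attainable cumulants}\label{sec:char}

Let $G$ be a standard Gaussian variable and let $H_j$ be the monic Hermite polynomials. They are orthogonal for the law of $G$, with $\E[H_j(G)^2]=j!$, and
\begin{equation}\label{eq:hermite}
H_{j+1}=xH_j-jH_{j-1},\qquad H_j'=jH_{j-1},\qquad \E[H_j(G)\e^{\lambda G}]=\lambda^j\e^{\lambda^2/2}.
\end{equation}
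For a random variable or a distribution, we write $M$ for its moment generating function and set
\[
\Delta(\lambda)=\e^{\lambda^2/2}-M(\lambda).
\]
For $n\ge1$, let $\cS_n$ be the class of distributions with $\Delta\ge0$ on $\R$ whose moments agree with those of $G$ up to order $2n-1$. For a variable $X$ with these moments, put
\[
v=\frac{\E[G^{2n}]-\E[X^{2n}]}{n!},\qquad u=1-v,\qquad w=\frac{\E[X^{2n+1}]}{n!}.
\]
For $n\ge2$, $\cS_n$ is the class of Theorem~\ref{th:region}, and $\kappa_{2n}=-n!\,v$, $\kappa_{2n+1}=n!\,w$. The class $\cS_1$ consists of all centered distributions with proxy variance one. We treat all $n\ge1$ together, and define $W_n(v)$ as the supremum of $w$ over the members of $\cS_n$ with parameter $v$.

Let $X$ have its law in $\cS_n$. Then
\begin{equation}\label{eq:taylor}
\Delta(\lambda)=\frac{n!\,v}{(2n)!}\lambda^{2n}+O(\lambda^{2n+1}),
\end{equation}
so $v\ge0$. Since $H_n^2$ is even and monic of degree $2n$,
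\begin{equation}\label{eq:uw}
\E[H_n(X)^2]=n!\,u,\qquad \E[XH_n(X)^2]=n!\,w.
\end{equation}
Thus $0\le u\le1$, and $u=0$ forces $w=0$.

The following lemma is Markov's remainder formula for Gauss quadrature, applied to an exponential \citep[see][]{Gau04}. It is a standard fact about $s$-convex orders \citep{DLS98}.

\begin{lemma}[Quadrature lowers $M$]\label{lem:quad}
Suppose that $M_X$ is finite on $\R$. Let $\nu$ be a distribution with $r$ atoms whose moments agree with those of $X$ up to order $2r-1$. Then $M_\nu\le M_X$. If equality holds at some $\lambda\ne0$, then $X$ has law $\nu$.
\end{lemma}

\begin{proof}
Let $p$ be the polynomial of degree at most $2r-1$ that matches $\e^{\lambda x}$ and its first derivative at the atoms $x_i$. For each $x$ there is a real $\xi$ such that
\[
\e^{\lambda x}-p(x)=\frac{\lambda^{2r}\e^{\lambda\xi}}{(2r)!}\prod_i(x-x_i)^2.
\]
Hence $M_X(\lambda)\ge\E[p(X)]=\int p\dd\nu=M_\nu(\lambda)$. Equality at $\lambda\ne0$ confines $X$ to the atoms, and the moments then determine the masses.
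\end{proof}

We now describe the quadratures of the members of $\cS_n$. For $u\in[0,1]$ and $c\in\R$, let $J=J_{u,c}$ be the symmetric tridiagonal matrix, indexed by $0,\dots,n$, with
\[
\text{diagonal }(0,\dots,0,c)\quad\text{and}\quad\text{off-diagonal }(\sqrt1,\dots,\sqrt{n-1},\sqrt{nu}).
\]
Let $\nu_{u,c}$ be its spectral measure at the index $0$, so that $M_{u,c}(\lambda)=(\e^{\lambda J})_{00}$. The atoms of $\nu_{u,c}$ are zeros of the characteristic polynomial
\begin{equation}\label{eq:P}
P=P_{u,c}=(x-c)H_n-nuH_{n-1}=H_{n+1}-cH_n+nvH_{n-1},\qquad v=1-u.
\end{equation}
All zeros of $P$ lie in $[-L,L]$, where $L=|c|+2\sqrt n$. The reflection $x\mapsto-x$ maps $\nu_{u,c}$ to $\nu_{u,-c}$.

We use the standard correspondence between Jacobi matrices and orthogonal polynomials \citep{GW69,Gau04}. If $u>0$, then $\nu_{u,c}$ has $n+1$ atoms. The polynomials $H_0,\dots,H_n$ are orthogonal for it, with squared norms $0!,\dots,(n-1)!,\,n!\,u$. In the corresponding orthonormal basis, $J$ is the matrix of multiplication by $x$.

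The products $H_iH_j$ with $i\le n$ and $j\le n-1$ span the polynomials of degree at most $2n-1$. So $\nu_{u,c}$ has Gaussian moments up to that order, and by~\eqref{eq:uw} its parameters are
\[
(v,w)=(1-u,\ uc).
\]
By continuity, these two statements also hold for $u=0$.

Write $D$ for differentiation. Let $R=R_{u,c}$ solve $P(D)R=0$ with $R^{(j)}(0)=0$ for $j<n$ and $R^{(n)}(0)=1$. On $[0,\infty)$, it is the convolution of the $n+1$ functions $\e^{x_iy}\mathbf 1_{y\ge0}$, where the $x_i$ are the zeros of $P$. Convolution preserves log-concavity, so $R$ is log-concave on $(0,\infty)$. Moreover
\begin{equation}\label{eq:Rcrude}
\e^{-Ly}\frac{y^n}{n!}\le R(y)\le\e^{Ly}\frac{y^n}{n!},\qquad y\ge0.
\end{equation}
For $\lambda>0$, let $\langle\cdot\rangle_\lambda$ denote the average over $t\in(0,1)$ with density proportional to
\[
f_\lambda(t)=t^{n-1}\,\e^{\lambda^2t^2/2}\,R\bigl(\lambda(1-t)\bigr).
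\]

\begin{proposition}[Characterization by an integral]\label{prop:char}
For $u\in[0,1]$, $c\in\R$ and $\lambda>0$,
\begin{equation}\label{eq:duhamel}
\Delta_{u,c}(\lambda)=\int_0^\lambda R(\lambda-s)\,s^{n-1}\,(s^2-cs+nv)\,\e^{s^2/2}\dd s.
\end{equation}
For $u\in(0,1]$ and $c\ge0$, the following are equivalent:
\begin{itemize}
\item[(i)] some member of $\cS_n$ has parameters $(v,w)=(1-u,uc)$;
\item[(ii)] $\nu_{u,c}\in\cS_n$;
\item[(iii)] $\langle\lambda^2t^2-c\lambda t+nv\rangle_\lambda\ge0$ for all $\lambda>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $P$ vanishes on the atoms, $P(D)M_{u,c}=0$. By~\eqref{eq:hermite} and~\eqref{eq:P},
\[
P(D)\Delta_{u,c}(\lambda)=\E[P(G)\e^{\lambda G}]=\lambda^{n-1}(\lambda^2-c\lambda+nv)\,\e^{\lambda^2/2}.
\]
The derivatives of $\Delta_{u,c}$ of orders $0,\dots,n$ vanish at zero, because $n\le2n-1$. Variation of constants gives~\eqref{eq:duhamel}.

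Lemma~\ref{lem:quad} with $r=n+1$ shows that (i) implies (ii), and the converse is clear. For $c\ge0$ and $\lambda>0$, formula~\eqref{eq:duhamel} gives $\Delta_{u,c}(-\lambda)=\Delta_{u,-c}(\lambda)>0$. Thus only positive $\lambda$ matter in (ii). The substitution $s=\lambda t$ shows that (ii) and (iii) are equivalent.
\end{proof}

\begin{corollary}[Sufficient condition]\label{cor:inner}
If $u\in[0,1]$ and $c^2\le4nv$, then $\Delta_{u,c}(\lambda)>0$ for all $\lambda\ne0$. In particular $\nu_{u,c}\in\cS_n$, and $W_n(v)^2\ge4nv(1-v)^2$.
\end{corollary}

\begin{proof}
Both quadratics $s^2\mp cs+nv$ are non-negative. Apply~\eqref{eq:duhamel} to $\nu_{u,c}$ and to its reflection.
\end{proof}

\begin{remark}
The distributions $\nu_{0,0}$ and $\nu_{1,0}$ are the Gauss--Hermite rules with $n$ and $n+1$ nodes. Their sub-Gaussianity is well known; see for instance \citet{WY20}.
\end{remark}

\section{On optimal cumulant conditions}\label{sec:optimal}

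\subsection{Necessary conditions}

To prove the inequality of Theorem~\ref{th:ellipse}, we test the sub-Gaussian bound at the single point $\lambda=c$. This requires the following estimate, which is uniform in $u$.

\begin{lemma}\label{lem:R}
If $0<u\le1$ and $0<y\le c$, then
\[
\frac ny\le\frac{R'(y)}{R(y)}\le\frac ny+c.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:appR}.
\end{proof}

\begin{proposition}[First necessary condition]\label{prop:ellipse}
Every member of $\cS_n$ satisfies $w^2\le(4n+2)\,v(1-v)$.
\end{proposition}

\begin{proof}
By reflection we may assume $w>0$. Then $u>0$, and we set $c=w/u>0$. Write $q(t)=t(1-t)$, $f=f_c$ and $\langle\cdot\rangle=\langle\cdot\rangle_c$. Proposition~\ref{prop:char}(iii) at $\lambda=c$ reads
\begin{equation}\label{eq:atc}
nv\ge c^2\langle q\rangle.
\end{equation}

We bound $\langle q\rangle$ from below by an integration by parts. By Lemma~\ref{lem:R},
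\[
\frac{f'(t)}{f(t)}=\frac{n-1}{t}-\frac{n}{1-t}+c^2\bigl(t-\theta(t)\bigr),\qquad\text{with }0\le\theta(t)\le1.
\]
Let $N=2n+1$ and $\psi(t)=n+1-Nt$. This choice gives $(n-Nt)\psi=n(n+1)-N^2q$, and therefore
\begin{align*}
\frac{(q\psi f)'}{f}&=-Nq+(n-Nt)\psi+c^2q\psi\,(t-\theta)\\
&=n(n+1)-2N(n+1)\,q+c^2q\psi\,(t-\theta).
\end{align*}
The function $q\psi f$ vanishes at $0$ and $1$, so the left-hand side has average zero. Since $|\psi|\le n+1$ and $|t-\theta|\le1$, we obtain
\[
n\le(2N+c^2)\langle q\rangle.
\]
With~\eqref{eq:atc}, this yields $v(2N+c^2)\ge c^2$, that is, $uc^2\le2Nv$. Multiplying by $u$ concludes the proof.
\end{proof}

Our second condition improves on the first when $v>1/(2n)$. It uses the sub-Gaussian bound on a whole interval of values of $\lambda$. Consider the rational function
\[
I(z)=\int\left(\frac1{(z-x)^2}-\frac{x}{z-x}\right)\dd\nu_{u,c}(x).
\]
This is the defect in Stein's identity $\E[g'(G)-Gg(G)]=0$, evaluated under $\nu_{u,c}$ for $g(x)=1/(z-x)$.

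\begin{lemma}\label{lem:I}
For $0<u\le1$ and $c\in\R$,
\[
P(z)^2I(z)=n!\,\bigl[v(z-c)^2-uc(z-c)+u(1+nu)\bigr].
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:appI}.
\end{proof}

\begin{proposition}[Second necessary condition]\label{prop:second}
Every member of $\cS_n$ satisfies $w^2\le4n\,v(1-v)^2+4v(1-v)$.
\end{proposition}

\begin{proof}
Assume again that $w>0$. Then $0<v<1$ by Proposition~\ref{prop:ellipse}. With $c=w/u$, we have $\nu_{u,c}\in\cS_n$, and $M,\Delta$ now refer to this distribution. Suppose that the claim fails, that is,
\begin{equation}\label{eq:contra}
uc^2>4v(1+nu).
\end{equation}
In particular $c^2>4nv$. Put
\[
a=\frac c{2v},\qquad z=c+ua=a+\frac c2.
\]

We first check that $z$ lies to the right of all the atoms. Since $n/a<c/2$, every $x\ge z$ satisfies $x-n/a\ge a$. By induction, the recurrence~\eqref{eq:hermite} gives $H_j(x)\ge aH_{j-1}(x)>0$ for $1\le j\le n$. Since $a^2>n/v>n$, it follows that
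\[
P(x)\ge u(a^2-n)H_{n-1}(x)>0\qquad\text{for all }x\ge z.
\]

We may therefore write $I(z)$ as a Laplace transform:
\begin{equation}\label{eq:laplace}
I(z)=\int_0^\infty\e^{-z\lambda}\bigl(\lambda M(\lambda)-M'(\lambda)\bigr)\dd\lambda.
\end{equation}
For $\lambda\ge z$, we have $\lambda M-M'=\int(\lambda-x)\e^{\lambda x}\dd\nu_{u,c}(x)>0$. On $[0,z]$, we use $\lambda M-M'=\Delta'-\lambda\Delta$ and integrate by parts:
\[
\int_0^z\e^{-z\lambda}(\Delta'-\lambda\Delta)\dd\lambda
=\e^{-z^2}\Delta(z)+\int_0^z(z-\lambda)\,\e^{-z\lambda}\Delta(\lambda)\dd\lambda\ge0.
\]
Thus $I(z)>0$. On the other hand, Lemma~\ref{lem:I} and~\eqref{eq:contra} give
\[
P(z)^2I(z)=n!\,u\left(1+nu-\frac{uc^2}{4v}\right)<0,
\]
a contradiction.
\end{proof}

\subsection{Extremal distributions}

We now build the examples that reach the boundary near the two ends of the region.

\begin{proposition}[Behavior near $v=0$]\label{prop:zero}
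Let $0<A<4n+2$. For all small $v>0$, the distribution $\nu_{1-v,\sqrt{Av}}$ belongs to $\cS_n$.
\end{proposition}

\begin{proof}
Let $c=\sqrt{Av}$, and assume $c\le1$. The zeros of $P$ are then bounded by $L_0=1+2\sqrt n$. By Proposition~\ref{prop:char}, it suffices to consider $\lambda>0$.

By~\eqref{eq:Rcrude}, the normalized density $f_\lambda$ converges to the $\mathrm{Beta}(n,n+1)$ density as $\lambda\to0$, uniformly in $t,u,c\in[0,1]$. The first two moments of this limit are $n/(2n+1)$ and $n/(4n+2)$. Hence
\[
\frac{4n\langle t^2\rangle_\lambda}{\langle t\rangle_\lambda^2}\longrightarrow4n+2,
\]
uniformly in $u$ and $c$. Choose $\lambda_0\in(0,1)$, independent of $v$, such that this ratio exceeds $A$ for $\lambda\le\lambda_0$. For these $\lambda$,
\[
\lambda^2\langle t^2\rangle_\lambda+nv\ge2\lambda\sqrt{nv\langle t^2\rangle_\lambda}\ge c\lambda\langle t\rangle_\lambda,
\]
so $\Delta_{u,c}(\lambda)\ge0$.

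On $[\lambda_0,2L_0]$, the function $\Delta_{u,c}$ converges uniformly to $\Delta_{1,0}$ as $v\to0$, and the limit is positive by Corollary~\ref{cor:inner}. Finally, for $\lambda\ge2L_0$ we have $M_{u,c}(\lambda)\le\e^{L_0\lambda}\le\e^{\lambda^2/2}$.
\end{proof}

\begin{proposition}[Behavior near $v=1$]\label{prop:one}
For fixed $n$, we have $W_n(1-u)\sim u\sqrt{2\ln(1/u)}$ as $u\to0$.
\end{proposition}

\begin{proof}
For the upper bound, let $X$ have its law in $\cS_n$, with $u>0$ and $c=w/u\ge1$. By~\eqref{eq:uw}, reweighting this law by $H_n^2/(n!\,u)$ gives a probability distribution with mean $c$. Choose $C$ such that $H_n(x)^2\le C\cosh x$ on $\R$. For $\lambda\ge0$, Jensen's inequality gives
\[
n!\,u\,\e^{\lambda c}\le\E[H_n(X)^2\e^{\lambda X}]\le C\e^{(\lambda+1)^2/2}.
\]
Taking $\lambda=c-1$ yields $n!\,u\le C\e^{c-c^2/2}$. Hence $c\le(1+o(1))\sqrt{2\ln(1/u)}$.

For the lower bound, fix $\eta\in(0,1)$ and let $c=\eta\sqrt{2\ln(1/u)}$ and $L=c+2\sqrt n$. The mixture $(1-u)\nu_{0,0}+u\,\nu_{1,c}$ has Gaussian moments up to order $2n-1$ and parameters $(1-u,uc)$. Its function $\Delta$ is
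\[
\Delta_{0,0}-u\,(M_{1,c}-M_{0,0}).
\]
By Corollary~\ref{cor:inner} and~\eqref{eq:taylor}, the ratio $\Delta_{0,0}(\lambda)/(\lambda^{2n}\e^{\eta\lambda^2/2})$ extends to a positive continuous function on $\R$. It tends to infinity with $|\lambda|$, so it has a minimum $C_\eta>0$. The two components of the mixture are supported in $[-L,L]$ and share their first $2n-1$ moments. Therefore
\[
|M_{1,c}(\lambda)-M_{0,0}(\lambda)|\le2(L\lambda)^{2n}\e^{L|\lambda|}
\le2L^{2n}\e^{L^2/(2\eta)}\,\lambda^{2n}\e^{\eta\lambda^2/2}.
\]
The quantity $2uL^{2n}\e^{L^2/(2\eta)}=u^{1-\eta+o(1)}$ is less than $C_\eta$ for small $u$, and the mixture then belongs to $\cS_n$. Letting $\eta\to1$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ellipse}]
After centering, the law of $X$ is in $\cS_n$. We have seen that $0\le v\le1$, and~\eqref{eq:ladder} is Proposition~\ref{prop:ellipse}. The case $n=2$ applies to every strictly sub-Gaussian variable with variance one, by~\eqref{eq:AMN}. The distributions of Proposition~\ref{prop:zero} have $n+1$ atoms and satisfy $w^2/(v(1-v))=A(1-v)$. This ratio can be made arbitrarily close to $4n+2$.
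\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:region}]
For $v\in\{0,1\}$, Proposition~\ref{prop:ellipse} forces $w=0$, and these points are attained by $\nu_{1,0}$ and $\nu_{0,0}$.

Fix $0<v<1$. The class $\cS_n$ is closed under mixtures and reflection, so the attainable values of $w$ form a symmetric interval. It is bounded by Proposition~\ref{prop:ellipse}. By Proposition~\ref{prop:char}, it equals $\{uc:\Delta_{u,c}\ge0\}$, which is closed. Each of its points is thus attained with $n+1$ atoms.

Now let $c=W_n(v)/u$. We claim that $\Delta_{u,c}(\lambda_*)=0$ for some $\lambda_*\ne0$. The function $\Delta_{u,c'}(\lambda)/\lambda^{2n}$ is jointly continuous in $(c',\lambda)$, and it is positive at $\lambda=0$ by~\eqref{eq:taylor}. It is also positive for $|\lambda|>2(|c'|+2\sqrt n)$. If it had no zero for $c'=c$, compactness would keep it positive for some $c'>c$, contradicting the definition of $W_n$. This proves the claim.

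If $X$ has its law in $\cS_n$ and attains $(v,W_n(v))$, then
\[
\e^{\lambda_*^2/2}=M_{u,c}(\lambda_*)\le M_X(\lambda_*)\le\e^{\lambda_*^2/2}.
\]
By Lemma~\ref{lem:quad}, $X$ has law $\nu_{u,c}$. The lower boundary follows by reflection.

Finally, (i) follows from Corollary~\ref{cor:inner} and Proposition~\ref{prop:second}, (ii) follows from Propositions~\ref{prop:ellipse} and~\ref{prop:zero}, and (iii) is Proposition~\ref{prop:one}.
\end{proof}

\subsection{Limits of conditions based on the cumulants}

We prove the two parts of Theorem~\ref{th:limits} in turn.

\subsubsection{There is neither a further sign condition\ldots}\label{sec:sign}

For a centered variable with variance one, strict sub-Gaussianity implies $\sum_{j\ge3}\kappa_j\lambda^j/j!\le0$ near zero. The first nonzero term must then have an even degree and a negative coefficient. This gives the second assertion of (i).

For the first assertion we perturb the Gaussian density, in the spirit of the examples of \citet{BCG23}. Let $k_{2n}<0$ be the first nonzero entry of $k$, and put $\pi(\lambda)=\sum_{j=3}^mk_j\lambda^j/j!$. For $0<\delta\le1$, let $T_\delta$ be the Taylor polynomial of order $m$ at zero of
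\[
\delta^{-1}\,\e^{\lambda^2/4}\bigl(1-\e^{\delta\pi(\lambda)}\bigr).
\]
Its coefficients are bounded uniformly in $\delta$, and its lowest term is $|k_{2n}|\lambda^{2n}/(2n)!$. So $T_\delta\ge0$ on a fixed neighborhood of zero. Outside that neighborhood, $|T_\delta(\lambda)|\le B\lambda^{2m}$ for some constant $B$ independent of $\delta$. Hence
\[
U_\delta(\lambda)=T_\delta(\lambda)+B\lambda^{2m}\ge0\quad\text{on }\R.
\]

Let $\varphi_s$ be the centered Gaussian density with variance $s$, and set
\[
g_\delta=\varphi_1-\delta\,U_\delta(-D)\varphi_{1/2}.
\]
The ratio $(U_\delta(-D)\varphi_{1/2})/\varphi_1$ equals $\e^{-x^2/2}$ times a polynomial of degree $2m$ with bounded coefficients. It is therefore bounded uniformly in $x$ and $\delta$, and $g_\delta>0$ for small $\delta$. Integration by parts gives
\[
\int\e^{\lambda x}g_\delta(x)\dd x=\e^{\lambda^2/2}-\delta\,U_\delta(\lambda)\,\e^{\lambda^2/4}.
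\]
The right-hand side is at most $\e^{\lambda^2/2}$, and it equals $\e^{\lambda^2/2+\delta\pi(\lambda)}+O(\lambda^{m+1})$ near zero. Thus $g_\delta$ is a strictly sub-Gaussian probability density with variance one and cumulants $\delta k$.

The Gauss quadrature of $g_\delta$ with $m$ nodes is a distribution with $m$ atoms and the same moments up to order $2m-1$. By Lemma~\ref{lem:quad}, it is still strictly sub-Gaussian. Hence $\delta k\in\cC_m$. \qed

\subsubsection{\ldots nor a complete polynomial description}

Theorem~\ref{th:region} with $n=2$ gives
\[
\cC_5=\{(0,-2v,2w):\ 0\le v\le1,\ |w|\le W_2(v)\},
\]
and in particular $\cC_4=\{0\}\times[-2,0]$.

We use two standard facts of real algebraic geometry \citep[Chapters~2 and~3]{BPR06}. First, by the Tarski--Seidenberg theorem, a set defined from semialgebraic sets by quantifying over real variables is semialgebraic. Second, a positive function on $(0,1)$ with a semialgebraic graph has a Puiseux expansion at zero, so it is equivalent to $Cu^\alpha$ for some $C>0$ and some rational $\alpha$.

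Suppose that $\cC_m$ is semialgebraic for some $m\ge5$. Then so are its projection $\cC_5$ and the graph of $u\mapsto W_2(1-u)$. By Proposition~\ref{prop:one}, this function is equivalent to $u\sqrt{2\ln(1/u)}$, which is not equivalent to any $Cu^\alpha$. This contradiction proves (ii). \qed

\section{Applications to standard classes of distributions}\label{sec:appl}

\subsection{Three-point distributions}

For distributions with three atoms, the first five cumulants decide strict sub-Gaussianity. No assumption on the spacing of the atoms is needed.

\begin{corollary}
Let $X$ take exactly three values, with variance one, $\kappa_3=0$ and $\kappa_4\le0$. Then $X$ is strictly sub-Gaussian if and only if $|\kappa_5|\le2W_2(|\kappa_4|/2)$. This holds in particular when
\begin{equation}\label{eq:three}
\kappa_5^2\le4\,|\kappa_4|\,(2-|\kappa_4|)^2.
\end{equation}
\end{corollary}

\begin{proof}
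Center $X$ and take $n=2$. Since $X$ takes three values, $u>0$ by~\eqref{eq:uw}. Lemma~\ref{lem:quad}, applied in both directions, shows that $X$ has law $\nu_{u,w/u}$. Now use Proposition~\ref{prop:char} and Theorem~\ref{th:region}.
\end{proof}

The asymmetric example of \citet{AMN20} has atoms $(-2,-\frac12,\frac54)$ and masses $(\frac1{13},\frac47,\frac{32}{91})$. Its strict sub-Gaussianity was checked there on a plot. It has variance one, $\kappa_3=0$, $\kappa_4=-\frac78$ and $\kappa_5=-\frac{45}{32}$, so~\eqref{eq:three} holds and provides a proof.

In the other direction, take atoms $(-\frac43,\frac12,\frac52)$ with masses $(\frac{81}{253},\frac7{11},\frac1{23})$. The variance is one, $\kappa_3=0$ and $\kappa_4=-\frac14$, so~\eqref{eq:AMN} is satisfied. However $\kappa_5=\frac{35}{12}$, whereas~\eqref{eq:k5} requires $\kappa_5^2\le\frac{35}8$. This distribution is not strictly sub-Gaussian.

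\subsection{Bernoulli and skewed distributions}

The case $n=1$ gives a quantitative form of the condition $\kappa_3=0$. Let $X$ be sub-Gaussian and non-constant. Proposition~\ref{prop:ellipse}, applied to $(X-\mu)/\sigma_\opt$, yields
\[
\kappa_3^2\le6\,\sigma_\opt^2\,\Var[X]\,\bigl(\sigma_\opt^2-\Var[X]\bigr).
\]
By Proposition~\ref{prop:zero}, the constant $6$ is optimal.

In this case the quadrature has two atoms, so the exact boundary can be read from the formula $\sigma_\opt^2=(1-2p)/(2\ln\frac{1-p}p)$ for the Bernoulli distribution with parameter $p$ \citep{KS98,BK13}. With $\tau=\ln\frac{1-p}p$, that distribution has skewness $2\sinh(\tau/2)$. Lemma~\ref{lem:quad} with $r=2$ then shows that every sub-Gaussian $X$ with skewness $2\sinh(\tau/2)\ne0$ satisfies
\[
\sigma_\opt^2\ge\frac{\sinh\tau}{\tau}\,\Var[X],
\]
with equality for two-point distributions.

\subsection{Symmetric distributions}

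For a symmetric variable with mean zero and variance one, \citet[Proposition~3.3]{AMN20} show that the inequalities $\E[X^{2j}]\le\E[G^{2j}]$, $j\ge2$, together imply strict sub-Gaussianity. Only the first of them is necessary.

\begin{corollary}
Let $m\ge3$ and $F\subseteq\{3,\dots,m\}$. There is a symmetric, finitely supported, strictly sub-Gaussian variable $X$, with mean zero and variance one, such that for $3\le j\le m$,
\[
\E[X^{2j}]>\E[G^{2j}]\iff j\in F.
\]
\end{corollary}

\begin{proof}
Let $\varepsilon_j=1$ for $j\in F$ and $\varepsilon_j=-1$ otherwise. Choose the even polynomial $\pi$ of degree at most $2m$ such that
\[
\e^{\lambda^2/2}\pi(\lambda)=-\lambda^4+\sum_{j=3}^m\varepsilon_j\lambda^{2j}+O(\lambda^{2m+2}).
\]
Apply the construction of Section~\ref{sec:sign} at order $2m$. The density $g_\delta$ is even, so its quadrature is symmetric. For $3\le j\le m$, we obtain $\E[X^{2j}]-\E[G^{2j}]=(2j)!\,\varepsilon_j\delta+O(\delta^2)$. It remains to take $\delta$ small.
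\end{proof}

\appendix

\section{Technical results}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:R}}\label{sec:appR}

We have
\begin{equation}\label{eq:Rint}
R_{u,c}(y)=\frac1{n!\,u}\int H_n(x)\,\e^{yx}\dd\nu_{u,c}(x)=\frac{(\e^{yJ})_{0n}}{\sqrt{n!\,u}}.
\end{equation}
Indeed, the middle expression is annihilated by $P(D)$ and, by orthogonality, has the required derivatives at zero. Since $c>0$, the entries of $J$ are non-negative. So $R$ is a power series with non-negative coefficients that starts at $y^n$, which gives $yR'\ge nR$.

We prove the upper bound first for $u=1$. Set $a_j(y)=\int H_j(x)\e^{yx}\dd\nu_{1,c}(x)$. By~\eqref{eq:hermite}, \eqref{eq:P} and~\eqref{eq:Rint},
\[
a_j'=a_{j+1}+ja_{j-1},\qquad a_{n+1}=c\,a_n,\qquad a_n=n!\,R_{1,c}.
\]
For $1\le j\le n+1$, let $d_j=a_j-ya_{j-1}$, and put $d_0=0$. Then
\[
d_j'=d_{j+1}+(j-1)d_{j-1}\quad\text{and}\quad d_j(0)=0,\qquad1\le j\le n.
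\]
This is a linear system for $(d_1,\dots,d_n)$ whose matrix is constant and has non-negative entries. Its source term $d_{n+1}=(c-y)a_n$ is non-negative on $[0,c]$. By variation of constants, $d_n\ge0$ on $[0,c]$. Therefore
\[
a_n'=c\,a_n+n\,a_{n-1}\le\left(c+\frac ny\right)a_n,\qquad0<y\le c,
\]
which is the upper bound for $R_{1,c}$.

Now let $0<u<1$, and put $Q=H_{n-1}(D)R_{1,c}$. By~\eqref{eq:Rint},
\[
Q(y)=\frac1{n!}\int H_{n-1}(x)H_n(x)\,\e^{yx}\dd\nu_{1,c}(x).
\]
This is a positive multiple of $(\e^{yJ_{1,c}})_{n-1,n}$, so $Q\ge0$ on $[0,\infty)$. Since $P_{u,c}=P_{1,c}+nvH_{n-1}$, we have $P_{u,c}(D)R_{1,c}=nvQ$. The functions $R_{1,c}$ and $R_{u,c}$ have the same initial data, and variation of constants gives
\[
\frac{R_{1,c}(y)}{R_{u,c}(y)}=1+nv\int_0^yQ(s)\,\frac{R_{u,c}(y-s)}{R_{u,c}(y)}\dd s.
\]
By log-concavity, $R_{u,c}(y-s)/R_{u,c}(y)$ is non-decreasing in $y>s$. So the left-hand side is non-decreasing in $y$, that is,
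\[
\frac{R_{u,c}'}{R_{u,c}}\le\frac{R_{1,c}'}{R_{1,c}}.
\]
The case $u=1$ concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:I}}\label{sec:appI}

The poles of $I$ are double poles at the zeros $x_0,\dots,x_n$ of $P$, so $P^2I$ is a polynomial. Formula~\eqref{eq:laplace} holds for all large $z$, and~\eqref{eq:taylor} gives
\[
\lambda M-M'=\Delta'-\lambda\Delta=\frac{n!\,v}{(2n-1)!}\lambda^{2n-1}+O(\lambda^{2n}).
\]
Hence $I(z)=n!\,v\,z^{-2n}+O(z^{-2n-1})$ as $z\to\infty$. Thus $P^2I$ has degree at most two, and its coefficient of $z^2$ is $n!\,v$.

We next evaluate it at $x_i$. Let $p_i$ be the mass of this atom. The polynomial $P(x)/(x-x_i)$ is monic of degree $n$. Integrating it against $H_n\dd\nu_{u,c}$ gives $p_iP'(x_i)H_n(x_i)=n!\,u$. Consequently
\[
(P^2I)(x_i)=p_iP'(x_i)^2=n!\,u\,\frac{P'(x_i)}{H_n(x_i)}.
\]
From $H_n'=nH_{n-1}$ and $H_{n-1}'=xH_{n-1}-H_n$, we get
\[
P'=(1+nu)H_n+n(x-c-ux)H_{n-1}.
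\]
At a zero of $P$, we have $nuH_{n-1}(x_i)=(x_i-c)H_n(x_i)$. Also $x-c-ux=v(x-c)-uc$. Therefore
\[
u\,\frac{P'(x_i)}{H_n(x_i)}=u(1+nu)+v(x_i-c)^2-uc(x_i-c).
\]
The two sides of the lemma differ by a polynomial of degree at most one that vanishes at $n+1\ge2$ points. They are therefore equal. \qed

\end{document}
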